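# The Size Advantage of Certified Classification-by-Components Networks over Winner-Takes-All Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classification-by-Components (CBC) networks replace the winner-takes-all rule of learning vector quantization by probabilistic reasoning over shared components, and Saralajew et al. (2025) gave them robustness certificates. We ask how many prototypes a certified network can save. Consider a shallow CBC with $K$ Gaussian or Laplace components that certifies a Euclidean radius $r$ on data in the unit ball of any dimension. Let $M$ be the worst-case number of prototypes, each with its own scale and offset, that a winner-takes-all classifier needs to be robust at radius $r/2$ on 90% of the data. For small $r$ and $K$ above a fixed power of $1/r$, we prove that $\ln M=\Theta(\ln K+(\ln K)^{1/3}r^{-2/3})$ if the number $C$ of classes is fixed. With positive reasoning and Gaussian components, $M\le\max\{K,C^{O(1/r)}\}$, so large networks of this kind save nothing. With negative reasoning and $C\ge r^{-2}$, the answer becomes $M=K^{\Theta(1/r^2)}$. The underlying example also gives a CBC with $\mathrm{poly}(C)$ components whose certified radius requires $C^{\Omega(C)}$ components under positive reasoning.

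## 1 Motivation and Context

Shallow prototype-based networks follow one of two designs. Generalized Learning Vector Quantization (GLVQ; Sato and Yamada 1996) returns the label of the nearest prototype. Its robustness is well understood (Saralajew, Holdijk, and Villmann 2020; Voráček and Hein 2022), but it may need many prototypes. A CBC (Saralajew et al. 2019) instead accumulates evidence from components that are present (positive reasoning) or absent (negative reasoning).

Saralajew et al. (2025) revised the CBC model, presented it as a remedy for the large size of GLVQ models, and derived certificates that can serve as training losses. Their MNIST experiments give a mixed picture. Negative reasoning improves accuracy. However, with non-squared distances and robust training, the certified accuracy at radius 1 is 35.0% for CBC and 34.9% for its restriction to positive reasoning, against 32.4% for GLVQ. How large could these advantages become with the best possible data and training?

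We measure the advantage by the size of a winner-takes-all classifier with comparable robustness. For shallow Euclidean models, our contributions are the following:

1. We convert every certified CBC with positive reasoning or two classes into a winner-takes-all classifier, losing a prescribed amount of radius and accuracy. Its size does not depend on the dimension or the temperatures.
2. We construct two-class examples on which the exponent $(\ln K)^{1/3}r^{-2/3}$ of this conversion is optimal, even if only clean accuracy is required.
3. We show that negative reasoning raises the cost to $K^{\Theta(\min\{C,r^{-2}\})}$ for small $r$ and large $K$. The lower bound concerns true robustness, so a better certificate for the prototypes cannot avoid it.
4. We deduce an exponential separation between negative and positive reasoning under the certificates of Saralajew et al. (2025).

Section 2 reviews the models and earlier size bounds. Section 3 states the results, and a discussion and conclusion follow. The appendices contain the proofs.

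## 2 Review of Shallow Prototype-Based Networks

All norms are Euclidean, $\mathbb B$ is the closed unit ball of $\mathbb R^n$, and $K,C\ge2$. A *task* is a distribution of samples $(x,y)\in\mathbb B\times\{1,\dots,C\}$. Implicit constants are absolute unless stated otherwise.

**CBC networks.** A CBC has components $w_1,\dots,w_K$ and temperatures $\sigma_k>0$. Put $s_k(x)=\|x-w_k\|$. The detection probability is $\phi_k(s_k(x))$, where all components use the Laplace kernel $\phi_k(s)=e^{-s/\sigma_k}$ or all use the Gaussian kernel $\phi_k(s)=e^{-s^2/\sigma_k}$. Each class $c$ has $2K$ non-negative reasoning probabilities $v^\pm_{c,k}$ with sum one. Its output is $p_c=P_c-N_c+g_c$, where
$$P_c=\sum_kv^+_{c,k}\phi_k(s_k),\qquad N_c=\sum_kv^-_{c,k}\phi_k(s_k),\qquad g_c=\sum_kv^-_{c,k}.$$
We call the CBC *positive* if $v^-=0$. It is then an RBF network with normalized weights.

**The certificates.** If each detection probability changes by a factor in $[e^{-z},e^z]$, the gap $p_y-p_c$ remains at least
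$$f_{y,c}(x,z)=\big(P_y(x)+N_c(x)\big)e^{-z}-\big(P_c(x)+N_y(x)\big)e^{z}+g_y-g_c. \tag{1}$$
This function is strictly decreasing in $z$. Let $\sigma=\min_k\sigma_k$ and $\beta(x)=\max_ks_k(x)$, and set
$$z_r(x)=\frac r\sigma\ \ \text{(Laplace)},\qquad z_r(x)=\frac{3r^2+2\beta(x)r}{\sigma}\ \ \text{(Gaussian)}.$$
For $s\ge0$,
$$|s-s_k(x)|\le r\quad\Longrightarrow\quad|\ln\phi_k(s)-\ln\phi_k(s_k(x))|\le z_r(x). \tag{2}$$
A sample is *$r$-certified* if $f_{y,c}(x,z_r(x))\ge0$ for all $c\ne y$. Equivalently, the bound in Theorem 1 (Laplace) or Theorem 2 (Gaussian) of Saralajew et al. (2025) is at least $r$.

**Winner-takes-all networks.** A Winner-Takes-All (WTA) network of size $M$ consists of $M$ labeled dissimilarities
$$q_j(x)=a_j\|x-u_j\|^2+b_j,\qquad a_j\ge0. \tag{3}$$
The *winners* at $x$ are the indices minimizing $q_j(x)$. The network is *$\rho$-robust* at $(x,y)$ if all winners at all points within distance $\rho$ of $x$ have label $y$. The probability of this event is its robust accuracy at radius $\rho$. GLVQ is the case $a_j=1$, $b_j=0$, so our lower bounds apply to it. We allow scales and offsets because one component with negative reasoning already cuts out a ball.

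**Known conversions.** Soft prototype classifiers approach the WTA rule at low temperature (Seo and Obermayer 2003). Replacing a log-sum-exp by a maximum costs up to $\sigma\ln K$ (Calafiore, Gaubert, and Possieri 2020), so this conversion needs $\sigma\ln K$ to be smaller than the margin. At other temperatures, covering arguments such as those of Zhang (2002) point to size $K^{O(1/r^2)}$. We show that this size is far from optimal for positive reasoning, yet optimal for negative reasoning with many classes.

**Known lower bounds.** Hajnal, Liu, and Turán (2022) and DiCicco, Podolskii, and Reichman (2024) bound the number of prototypes needed to represent Boolean functions exactly. Khoury and Hadfield-Menell (2018) bound the number of linear pieces in a robust separator of concentric spheres. Closest to our Theorem 2, De, Nadimpalli, and Servedio (2023) show that $2^{\Theta(\sqrt n)}$ halfspaces are necessary and sufficient to approximate the ball of Gaussian measure $1/2$ by one polytope. We must handle arbitrary unions of cells, including cells with spherical boundaries, on data that a small CBC certifies. We know of no earlier matching bounds for this comparison.

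## 3 The Cost of Replacing Reasoning by Prototypes

Fix a task, a CBC with either kernel, $0<\Delta\le r\le1$, and $0<\eta<1$. Put $\ell=\ln(C/\eta)$. A WTA network *matches* the CBC if the samples that are $r$-certified, but at which the WTA network is not $(r-\Delta)$-robust, have probability at most $\eta$.

**The limit of positive reasoning.**

**Theorem 1.** *If the CBC is positive or $C=2$, it is matched by a WTA network with*
$$\ln M=O\Big(\ln K+\ell+(\ln K)^{1/3}(\ell/\Delta)^{2/3}\Big). \tag{4}$$
*It is also matched by one with $M\le\max\{K',e^{O(\ell/\Delta)}\}$. Here $K'=K$ for a positive Gaussian CBC, $K'=K+1$ for any two-class Gaussian CBC, and $K'=O(K/\Delta)$ for the Laplace kernel.*

The construction raises the class scores to a power and replaces the resulting sums by maxima with random offsets. Dividing the input space at resolution $\lambda$ contributes $\lambda^{-2}\ln K$ to $\ln M$. Sampling within each part contributes $\lambda\ell/\Delta$. Balancing these terms gives (4), and the next theorem shows that the balance is optimal.

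**Theorem 2.** *There is a constant $c_0>0$ with the following property. Let $K^{-c_0}\le r\le c_0/\ln K$. For either kernel, there is a two-class task on the unit sphere such that:*

- *a positive CBC with at most $K$ components and one temperature $r$-certifies every sample;*
- *every WTA network with clean accuracy at least $0.6$ has $\ln M=\Omega\big((\ln K)^{1/3}r^{-2/3}\big)$.*

**The limit of negative reasoning.** With two classes, negative evidence for one class can be moved to the other as positive evidence without changing (1). With more classes this step fails, and we obtain larger networks.

**Theorem 3.** *For every CBC:*

*(a) there is a WTA network of size $K^{O(1/\Delta^2)}$ that is $(r-\Delta)$-robust at every $r$-certified sample in $\mathbb B$;*

*(b) there is a matching WTA network for which $\ln M$ is at most $C$ times a bound of the form (4).*

The increase is necessary. In the following example the input has $C$ blocks, and the label identifies the block with the weakest signal.

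**Theorem 4.** *There is a constant $A$ with the following property. Let $K\ge C^A$ and $0<r\le1/(44\sqrt C)$. For either kernel, there is a $C$-class task in dimension $O(C\ln K)$ such that:*

- *a CBC with at most $K$ unit-norm components, one temperature, and only negative reasoning $r$-certifies every sample;*
- *every WTA network with robust accuracy at least $0.8$ at radius $r/2$ has size $K^{\Omega(C)}$.*

**Corollary 5.** *Let $A$ be sufficiently large and $r=1/(44\sqrt C)$. Every positive CBC, with either kernel and any temperatures, that $r$-certifies 90% of this task has $K^{\Omega(C)}$ components.*

**Final remarks.** Fix a kernel. Let $M^*$ be the least size that suffices for robust accuracy $0.9$ at radius $r/2$ whenever a CBC with at most $K$ components and at most $C$ classes $r$-certifies an entire task, in any dimension. Table 1 collects the matching bounds.

| Reasoning | Regime | $\ln M^*$ |
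|---|---|---|
| positive or arbitrary | $C$ fixed | $\Theta_C\big(\ln K+(\ln K)^{1/3}r^{-2/3}\big)$ |
| positive | $K\ge C^{A/r}$ | $\Theta(\ln K)$, with $M^*\le K$ for Gaussians |
| arbitrary | $K\ge C^{A/r}$ | $\Theta\big(\min\{C,r^{-2}\}\ln K\big)$ |
| arbitrary | $C\ge r^{-2}$ | $\Theta(r^{-2}\ln K)$ |

*Table 1: All rows assume $r\le1/A$ and $K\ge r^{-A}$ for a sufficiently large absolute constant $A$.*

The prototypes in Theorem 1 can be taken in the convex hull of the components. They are therefore valid images whenever the components are. For a positive Gaussian CBC with one temperature, all scales $a_j$ are equal. The result is then an ordinary GLVQ classifier after appending one input coordinate that is fixed at zero.

## 4 Discussion and Limitations

Corollary 5 concerns the certificates, and hence the robust losses built from them. In its example, the positive network $p_c=\frac1{C-1}\sum_{c'\ne c}N_{c'}$ makes the same decisions as the negative one. Its certificate is poor because (1) lets a shared detection probability fall for one class while rising for another. Negative reasoning expresses the sharing without this loss. The lower bound for WTA networks in Theorem 4 does not involve any certificate.

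The constants in our lower bounds are far too small to explain the MNIST numbers, and we report no experiments. The examples have small absolute probability gaps, and the Laplace version of Theorem 2 places components outside the data ball. We treat one reasoning vector per class and no feature extractor. Finally, the conversions preserve true robustness, which the hypothesis margin of GLVQ may underestimate.

## 5 Conclusion and Outlook

In the regimes of Table 1, we determined how many prototypes a certified CBC can save, up to constant factors in the exponent. A sufficiently large positive Gaussian network saves none. Negative reasoning can replace $K^{\Omega(C)}$ prototypes by $K$ components, and this gain stops growing at about $r^{-2}$ classes.

The joint dependence on $C$, $K$, and $r$ outside these regimes remains open. So do the corresponding questions for tangent distances and non-Euclidean norms.

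## A Derivation of the Winner-Takes-All Covers

We first build unlabeled WTA networks whose winners determine all component distances approximately. Non-negative linear combinations of functions of the form (3) again have that form. We use three constructions.

**Summing.** The winners of $(q_j+q'_i)_{j,i}$ are the pairs of winners of $(q_j)$ and $(q'_i)$.

**Nesting.** Suppose a network $(q_{j,i})_i$ is attached to each $q_j$, and let $\zeta>0$. Choose $\xi>0$ with $2\xi|q_{j,i}|\le\zeta$ on $2\mathbb B$ for all $j,i$. If $(j,i)$ wins in $(q_j+\xi q_{j,i})_{j,i}$ at $x\in2\mathbb B$, then $i$ wins in the network attached to $j$, and $q_j(x)\le\min_{j'}q_{j'}(x)+\zeta$. Separation of scales is a standard way to encode sequential decisions (e.g., Hansen and Podolskii 2015).

**The radial network.** Let $s(x)=\|x-w\|$ and $\mu>0$. On $2\mathbb B$, the function $\mu\max\{1,\lceil s(x)/\mu\rceil\}$ takes at most $4/\mu+2$ values, which are consecutive multiples of $\mu$. For each such value $u$, take the dissimilarity
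$$\frac{s(x)^2}{2u}+\frac u2=s(x)+\frac{(s(x)-u)^2}{2u}.$$
This expression strictly decreases in $u$ up to $s(x)$ and strictly increases afterwards. Hence, on $2\mathbb B$, every winner satisfies $|u-s(x)|\le\mu$, and the minimum lies in $[s(x),s(x)+\mu/2]$.

**Lemma 6.** *Let $0<\lambda\le2$, and let $e_1,\dots,e_K$ have norm at most one. For each of the following properties, there is a WTA network of size $K^{O(1/\lambda^2)}$ such that any $x,x'\in2\mathbb B$ with a common winner have that property:*

*(a) $|\langle x-x',e_k\rangle|\le2\lambda$ for all $k$;*

*(b) $|s_k(x)-s_k(x')|\le\lambda$ for all $k$.*

Part (a) adapts the perceptron covering argument of Zhang (2002). Part (b) expands distances around a nearest point, as in terminal embeddings (Mahabadi et al. 2018).

*Proof.* (a) Let $m_0=\lfloor4/\lambda^2\rfloor+1$. For each sequence of $m\le m_0$ vectors from $\{\pm e_k\}$, let $u$ be $\lambda$ times their sum, and take $\|x-u\|^2+m\lambda^2$. There are at most $(2K+1)^{m_0}$ sequences.

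Comparison with the empty sequence shows that a winner has $m\lambda^2\le4$, so $m<m_0$. Comparison with its extensions gives $\|x-u\mp\lambda e_k\|^2+\lambda^2\ge\|x-u\|^2$. This means $|\langle x-u,e_k\rangle|\le\lambda$, which implies (a).

(b) Put $\mu=\lambda/10$ and start with the network $(s_i^2)_i$. Below each $i$, nest with $\zeta=\mu^2$ the sum of two networks. The first is the radial network of $w_i$. The second is network (a) with accuracy $\mu$ for the directions of the non-zero vectors $w_k-w_i$. The total size is $K^{O(1/\lambda^2)}$.

Suppose $x,x'$ have a common winner with first index $i$. Fix $k$ and let $S=s_k(x)+s_k(x')$. The claim is immediate if $S\le2\mu$. Otherwise, since $s_i\le s_k+\mu$ at both points, we have $s_i(x)+s_i(x')\le2S$ and thus $2\|w_k-w_i\|\le3S$. Therefore
$$|s_k(x)^2-s_k(x')^2|\le|s_i(x)^2-s_i(x')^2|+2|\langle x-x',w_k-w_i\rangle|\le4\mu S+6\mu S.$$
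Divide by $S$. ∎

## B Derivation of the Upper Bounds

Throughout this appendix, $\rho=r-\Delta$.

### B.1 Slack and variation of the class scores

Assume that the CBC is positive or that $C=2$. In the first case, use the scores $P_c$. In the second, use $P_c+N_{c'}+(g_c-g_{c'})_+$, where $c'$ is the other class. Add a constant component with $w_0=0$ and $\phi_0\equiv1$. As functions of the distance vector $\mathbf s=(s_0,\dots,s_K)$, the scores are then
$$Z_c(\mathbf s)=\sum_{k=0}^K\alpha_{c,k}\phi_k(s_k)>0,\qquad\alpha_{c,k}\ge0,$$
and at most one $\alpha_{c,0}$ is non-zero.

Let $\overline s_k(x)=s_k(x)+\rho$ and $\underline s_k(x)=(s_k(x)-\rho)_+$. These bound the distances on the ball of radius $\rho$ around $x$. Put $\theta=1/\sigma$ for the Laplace kernel. For the Gaussian kernel, put $\theta=\beta_0/\sigma$ with $\beta_0=r+\min_{\mathbb B}\beta$.

**Lemma 7.** *(a) If $(x,y)$ is $r$-certified and $c\ne y$, then $Z_y(\overline{\mathbf s}(x))\ge e^{\theta\Delta}Z_c(\underline{\mathbf s}(x))$.*

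*(b) For $0<\lambda\le2$, the ball $\mathbb B$ has a partition into $H_\lambda\le K^{O(1/\lambda^2)}/r$ parts, on each of which every $\ln\phi_k(\overline s_k(x))$ varies by at most $11\theta\lambda$. Moreover, $H_2\le\lceil4/r\rceil$.*

*Proof.* (a) Let $z=z_r(x)$. For both kernels, $z_\rho(x)\le z-\theta\Delta$. Write $D_c=Z_c(\mathbf s(x))-\alpha_{c,0}$. The certificate says that
$$\alpha_{y,0}+D_ye^{-z}\ge\alpha_{c,0}+D_ce^z.$$
By (2),
$$Z_y(\overline{\mathbf s})\ge\alpha_{y,0}+D_ye^{-z+\theta\Delta},\qquad Z_c(\underline{\mathbf s})\le\alpha_{c,0}+D_ce^{z-\theta\Delta}.$$
If $\alpha_{y,0}=0$, the first of these bounds supplies the factor $e^{\theta\Delta}$. Otherwise $\alpha_{c,0}=0$, and the second does.

(b) For the Laplace kernel, partition by the winner of least index in Lemma 6(b). For the Gaussian kernel and $k\ge1$, write
$$\overline s_k(x)^2=s_1(x)^2-2\langle x,w_k-w_1\rangle+2\rho s_k(x)+\text{const}_k.$$
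We take the common refinement of three partitions, one for each term.

- On $\mathbb B$, the range of $s_1^2$ has length at most $4\beta_0+4\le8\beta_0/r$. Cut it into $\lceil8/(r\lambda)\rceil$ intervals of length at most $\beta_0\lambda$.
- Since $\|w_k-w_1\|\le2\beta_0$, Lemma 6(a) applies to $e_k=(w_k-w_1)/(2\beta_0)$. It bounds the variation of the second term by $8\beta_0\lambda$.
- Since $\rho\le\beta_0$, Lemma 6(b) bounds the variation of the third term by $2\beta_0\lambda$.

Dividing the total by $\sigma_k\ge\sigma$ gives $11\theta\lambda$. For $\lambda=2$, both properties in Lemma 6 hold on all of $\mathbb B$, so only the intervals are needed. ∎

### B.2 Proof of Theorem 1

We use the Gumbel-max trick and its Poisson form (Maddison, Tarlow, and Minka 2014; Li and El Gamal 2018). Put $h=\ln(4/\eta)$ and $\Lambda=\ln(4Ch/\eta)=O(\ell)$. The proof has three steps:

1. At low temperature, we add random offsets to the components.
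2. At high temperature, we draw prototypes from powers of the scores.
3. We discard most of these prototypes and count the rest.

**Low temperature: $\theta\Delta>2\Lambda$.** For each $\alpha_{c,k}>0$, draw an independent exponential variable $T_{c,k}$ with rate $\alpha_{c,k}$. Give the function $\ln T_{c,k}-\ln\phi_k(s_k(x))$ the label $c$. At a certified sample, the variables
$$X=\min_k\frac{T_{y,k}}{\phi_k(\overline s_k)},\qquad Y=\min_{c\ne y,\,k}\frac{T_{c,k}}{\phi_k(\underline s_k)}$$
are independent and exponential, with rates $Z_y(\overline{\mathbf s})$ and $\sum_{c\ne y}Z_c(\underline{\mathbf s})$. Lemma 7(a) gives
$$\Pr\big(Y\le e^{\theta\Delta/2}X\big)\le Ce^{-\theta\Delta/2}\le\eta.$$
Outside this event, class $y$ wins by more than $\theta\Delta/2$ throughout the ball of radius $\rho$. By Fubini's theorem, some realization fails on certified samples of total probability at most $\eta$.

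For each $k$, retain only the class with the smallest $T_{c,k}$. For Gaussians, this leaves at most $K+1$ functions of the form (3), and at most $K$ for a positive CBC. For the Laplace kernel, replace each $s_k$ by its radial network with $\mu=\Delta$. This raises each function by at most $\theta\Delta/2$ and gives size $O(K/\Delta)$. These sizes also satisfy (4).

**High temperature: $\theta\Delta\le2\Lambda$.** Let $t=\lceil\Lambda/(\theta\Delta)\rceil$, so that $\Lambda\le t\theta\Delta\le3\Lambda$. Each kernel has the form $\phi_k(s)=\int e^{-as^2}\nu_k(da)$ for a probability measure $\nu_k$ on $[0,\infty)$. For constant and Gaussian kernels, $\nu_k$ is a point mass. For the Laplace kernel, it has the Lévy density $(2\sigma_k\sqrt\pi)^{-1}a^{-3/2}e^{-1/(4\sigma_k^2a)}$.

Let $\mu_c=\sum_k\alpha_{c,k}\,\delta_k\otimes\nu_k$. For a tuple $\omega=((k_i,a_i))_{i\le t}$, put $Q_\omega(\mathbf s)=\sum_ia_is_{k_i}^2$. Then
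$$\int e^{-Q_\omega(\mathbf s)}\,\mu_c^{\otimes t}(d\omega)=Z_c(\mathbf s)^t.$$
For each class $c$, draw a Poisson process of pairs $(\omega,T)$ with intensity $\mu_c^{\otimes t}(d\omega)\,dT$, where $T>0$. Each pair defines a dissimilarity $Q_\omega(\mathbf s(x))+\ln T$ of the form (3), with label $c$. For fixed $\mathbf s$ and $u>0$,
$$\#\{(\omega,T)\text{ of class }c:\ Te^{Q_\omega(\mathbf s)}\le u\}\ \text{ is Poisson with mean }uZ_c(\mathbf s)^t. \tag{5}$$

A pair of class $c$ *serves* $x$ if $Te^{Q_\omega(\overline{\mathbf s}(x))}\le hZ_c(\overline{\mathbf s}(x))^{-t}$. Fix a certified sample $(x,y)$. By (5), no pair of class $y$ serves $x$ with probability $e^{-h}=\eta/4$. By (5) and Lemma 7(a), some pair of another class satisfies
$$Te^{Q_\omega(\underline{\mathbf s}(x))}\le hZ_y(\overline{\mathbf s}(x))^{-t}$$
with probability at most $Che^{-t\theta\Delta}\le\eta/4$. If neither event occurs, a serving pair of class $y$ beats all pairs of other classes throughout the ball of radius $\rho$.

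**Counting the prototypes.** For each part $E$ in Lemma 7(b), let $s^E_k=\inf_{x\in E}\overline s_k(x)$. Keep a pair of class $c$ if, for some $E$,
$$Te^{Q_\omega(\mathbf s^E)}\le he^{11t\theta\lambda}Z_c(\mathbf s^E)^{-t}.$$
For $x\in E$, we have $Q_\omega(\mathbf s^E)\le Q_\omega(\overline{\mathbf s}(x))$ and $Z_c(\mathbf s^E)\le e^{11\theta\lambda}Z_c(\overline{\mathbf s}(x))$. Hence every pair that serves a point of $\mathbb B$ is kept.

The expected mass of failing certified samples is therefore at most $\eta/2$. By (5), the expected number of kept pairs is at most $CH_\lambda he^{11t\theta\lambda}$. Two applications of Markov's inequality, with $1/2+1/3<1$, give a matching realization with
$$\ln M\le\ln\big(3CH_\lambda he^{11t\theta\lambda}\big)\le\Lambda+\ln H_\lambda+33\Lambda\lambda/\Delta.$$
Taking $\lambda=2$ gives $\ln M=O(\ell/\Delta)$. Taking $\lambda=\min\{1,(\Delta\ln K/\Lambda)^{1/3}\}$ gives (4), because $\ln(1/r)=O(\Delta^{-2/3})$. ∎

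### B.3 Proof of Theorem 3

(a) Use Lemma 6(b) with $\lambda=\Delta/2$. Discard the prototypes that never win in $2\mathbb B$. For each remaining prototype, choose a point of $2\mathbb B$ where it wins, and label it with a CBC prediction at that point.

Let $(x,y)$ be $r$-certified and $\|x'-x\|\le\rho$. Let $x''$ be the point chosen for a winner at $x'$. Then $|s_k(x'')-s_k(x)|\le r-\Delta/2$ for all $k$. By (1) and (2), for every $c\ne y$,
$$p_y(x'')-p_c(x'')\ge f_{y,c}\big(x,z_{r-\Delta/2}(x)\big)>0.$$
Thus the winner has label $y$.

(b) For each pair of classes, apply Theorem 1 to their two outputs and to the task conditioned on these labels, with failure probability $\eta/C^2$. Keep all $K$ components, so that $z_r$ is unchanged. Let $M_2$ bound the sizes of the resulting networks.

Except on mass $\eta/2$, all networks involving class $y$ are $\rho$-robust at a certified sample $(x,y)$. By compactness, class $y$ then wins in these networks by a positive margin on the whole ball. Choose $\zeta>0$ such that this margin exceeds $\zeta$ except on a further mass $\eta/2$.

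Now form a knockout tournament by nesting, working from the last round backwards. The first round compares classes 1 and 2. Below each prototype, the next round compares its label with the next class. Final labels come from the last round. On the remaining certified samples, class $y$ wins every round after it enters. The size is at most $M_2^{C-1}$. ∎

## C Derivation of the Lower Bounds

On a sphere $\|x\|=R$, every function (3) agrees with an affine function. Extend these affine functions to $\mathbb R^n$ and assign each point to the least minimizing index. We call the result the *affine partition at radius $R$*. Its cells are convex, and on the sphere the index of each cell is a winner of the original network.

### C.1 Convex sets under shrinking

Both lower bounds use the fact that a large convex set cannot lose much mass when the distribution shrinks. Let $U_R$ be the uniform distribution on the sphere of radius $R$ in $\mathbb R^d$. For unit $e$ and $0\le h<1$, we use the cap bound $U_1\{\langle x,e\rangle\ge h\}\le e^{-dh^2/2}$ (Ball 1997).

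**Lemma 8.** *Let $d\ge2$, $0<h\le1/4$, and $a=(1+1/d)b>0$. Every convex Borel set $S$ satisfies*
$$U_b(S)\ge(1-5h^2)U_a(S)-e^{-dh^2/2}.$$
*Hence, for a partition into $M$ such sets, the laws of the cell index under $U_a$ and $U_b$ have total variation distance at most $5h^2+Me^{-dh^2/2}$.*

*Proof.* Scale so that $a=1$. If $S$ has no point of norm at most $h$, separation and the cap bound give $U_1(S)\le e^{-dh^2/2}$, and we are done. Otherwise choose $z\in S$ with $\|z\|\le h$, and let
$$S'=\{x\in S:\|x\|=1,\ \langle x,z\rangle\le h^2\}.$$
The cap bound gives $U_1(S')\ge U_1(S)-e^{-dh^2/2}$.

For a unit vector $e$, put $\alpha=\langle z,e\rangle$ and $p^2=\|z\|^2-\alpha^2$. For $1\le v\le2$, the ray from $z$ in direction $e$ meets the sphere of radius $1/v$ at distance $L(v)/v$, where
$$L(v)=\sqrt{1-p^2v^2}-\alpha v.$$
The cosine between the ray and the normal is $\sqrt{1-p^2v^2}$. Under $U_{1/v}$, the direction seen from $z$ therefore has density $L(v)^{d-1}/\sqrt{1-p^2v^2}$ with respect to $U_1$.

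For the direction of a point $x\in S'$, we have $L(1)=\|x-z\|\ge3/4$ and $\alpha\le4h^2/3$. Hence
$$L'(v)\ge-\Big(\frac4{\sqrt3}+\frac43\Big)h^2\ge-5h^2L(1).$$
The density at $v=1+1/d$ is thus at least $(1-5h^2/d)^{d-1}\ge1-5h^2$ times the density at $v=1$. The corresponding point of the inner sphere lies on the segment $[z,x]\subseteq S$. Integrating over these directions proves the first claim. Summing $(U_a(S)-U_b(S))_+$ over the cells proves the second. ∎

Now write $\mathbb R^n=(\mathbb R^d)^C$, and let $x_c$ be the $c$-th block of $x$. Let $\gamma$ be the standard Gaussian measure, and let $\gamma_y$ be its image when block $y$ is halved. The next lemma is a non-symmetric relative of Anderson's (1955) inequality. Its loss depends on only one block of the barycenter.

**Lemma 9.** *Let $S$ be convex with $\gamma(S)>0$, and let $m=\mathbb E_\gamma[x\mid S]$. Then $\gamma_y(S)\ge\gamma(S)\exp(-\tfrac32\|m_y\|^2)$.*

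*Proof.* Let $f(z)$ be the Gaussian measure of the section of $S$ at $x_y=z$. Marginals of log-concave functions are log-concave (Prékopa 1973), so $f$ is log-concave. Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$, and let $Z$ have density $f\varphi/\gamma(S)$. Then $\mathbb EZ=m_y$. Also, $\mathbb E\ln f(Z)$ is finite because $f\ln f$ is bounded. We have
$$\gamma_y(S)=\int f\Big(\frac{z+m_y}2\Big)\varphi(z+m_y)\,dz\ge\gamma(S)\,\mathbb E\bigg[\frac{f((Z+m_y)/2)}{f(Z)}\,e^{-\langle Z,m_y\rangle-\|m_y\|^2/2}\bigg].$$
By concavity of $\ln f$,
$$\mathbb E\ln f\big((Z+m_y)/2\big)\ge\tfrac12\mathbb E\ln f(Z)+\tfrac12\ln f(m_y)\ge\mathbb E\ln f(Z).$$
Jensen's inequality for the exponential function completes the proof. ∎

### C.2 Proof of Theorem 2

**The data.** Let $K_0=\lfloor K/2\rfloor$ and $d=\lfloor(\ln K_0)^{1/3}r^{-2/3}/25\rfloor$. If $c_0$ is small enough, the assumptions make $K_0$ as large as needed below and give $\ln K_0\le d\le K_0^{1/8}$.

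Choose $a,b>0$ with $a=(1+1/d)b$ and $a^2+b^2=1$. Then $b^2\ge1/3$. The two classes are equally likely. Draw $x=(x_1,x_2)$ from $U_a\otimes U_b$ for class 1 and from $U_b\otimes U_a$ for class 2.

**An average that detects the larger block.** Let $m(t)=\mathbb Ee^{t\langle v,e\rangle}$, where $v\sim U_1$ and $e$ is a unit vector. The function $\xi\mapsto m(\|\xi\|)$ equals its own Laplacian, so $m''+(d-1)m'/t=m$. For $\psi=m'/m\ge0$, this reads
$$(t^{d-1}\psi)'=t^{d-1}(1-\psi^2).$$
It follows that $\psi(t)\le t/d$, and then that $\psi(t)\ge3t/(4d)$ for $t\le d/2$. Put $\tau=\frac12\sqrt{d\ln K_0}\le d/2$. Integration gives
$$m(2\tau)\le\sqrt{K_0},\qquad\ln\frac{m(\tau a)}{m(\tau b)}\ge\frac{3\tau^2(a^2-b^2)}{8d}\ge\frac{\ln K_0}{16d}=:G.$$

Draw independent $v_1,\dots,v_{K_0}\sim U_1$, and set $F(\xi)=K_0^{-1}\sum_ke^{\tau\langle v_k,\xi\rangle}$. For $\|\xi\|\le1$, its mean is $m(\tau\|\xi\|)\ge1$ and its variance is at most $K_0^{-1/2}$. By Chebyshev's inequality, its relative error exceeds $G/8$ with probability at most $64/(G^2\sqrt{K_0})\le0.005$. A relative error of at most $G/8$ changes the logarithm by at most $G/4$.

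We can therefore fix the $v_k$ such that at least 99% of the samples satisfy
$$\ln\frac{F(x_y)}{F(x_{3-y})}\ge\frac G2\ge7r\tau. \tag{6}$$
The last inequality uses $rd^{3/2}\le\sqrt{\ln K_0}/125$. The task is the distribution conditioned on (6).

**The certified network.** For the Gaussian kernel, let class 1 average the components $(v_k,0)$ and let class 2 average the components $(0,v_k)$. With $\sigma=2/\tau$, we get $p_c=e^{-\tau}F(x_c)$. Since $\beta\le2$, we have $2z_r\le7r\tau$. Thus (6) gives $\ln(p_y/p_{3-y})\ge2z_r$, which is the certificate.

For the Laplace kernel, multiply the components by $W=1+1/r$ and take $\sigma=1/\tau$. For unit $w$ and $x\in\mathbb B$,
$$0\le\|x-Ww\|-(W-\langle w,x\rangle)\le r/2.$$
Hence $\ln(p_y/p_{3-y})\ge7r\tau-r\tau/2\ge2z_r$.

**No small WTA network is accurate.** Suppose $M\le e^{d/400}$, and take the affine partition at radius 1. Fixing either block leaves a convex partition of the other block. Change the two radii one after the other, and apply Lemma 8 with $h=1/10$ each time.

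Before conditioning, the laws of the cell index under the two classes then have total variation distance at most $0.1+2Me^{-d/200}\le0.15$. The accuracy is therefore at most $0.575$. After conditioning, it is at most $0.575/0.99<0.6$. ∎

### C.3 Proof of Theorem 4

We use Gaussian concentration (Boucheron, Lugosi, and Massart 2013). Under $\gamma$, and hence under $\gamma_y$, a 1-Lipschitz function exceeds its mean by at least $t\ge0$ with probability at most $e^{-t^2/2}$. Applying this to both signs of the distance from a set $E$ gives
$$\gamma_y(E)\ge e^{-t^2/2}\quad\Longrightarrow\quad\gamma_y\{\operatorname{dist}(x,E)>2t\}\le e^{-t^2/2}. \tag{7}$$
Using concentration to turn rare errors into nearby errors follows Gilmer et al. (2018).

**The data.** Let $d=\lfloor\log_5(K/C)\rfloor$ and $n=Cd$. For large $A$, we have $d=\Theta(\ln K)$, and $d/\ln C$ is as large as needed. Draw $y$ uniformly and $x\sim\gamma_y$. With probability at least $1-2Ce^{-\Omega(d)}\ge0.99$,
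$$\|x_y\|\le0.55\sqrt d,\qquad0.9\sqrt d\le\|x_c\|\le1.1\sqrt d\quad(c\ne y).$$
The task is obtained by conditioning on this event and multiplying $x$ by $40r/\sqrt d$. Block $y$ then has norm at most $22r$, and the other blocks have norms in $[36r,44r]$. In particular, $x\in\mathbb B$.

**The certified network.** Take a $1/2$-net $V$ of the unit sphere in $\mathbb R^d$ with $|V|\le5^d$. It satisfies $\max_{v\in V}\langle v,\xi\rangle\ge\frac78\|\xi\|$. Place one copy of $V$ in each block. Class $c$ assigns negative reasoning probability $1/|V|$ to each component of block $c$, so that $p_c=1-N_c$. Set $\sigma=r/\ln|V|$.

Let $s^{(c)}\le2$ be the distance from $x$ to the nearest component of block $c$. For $c\ne y$,
$$(s^{(y)})^2-(s^{(c)})^2\ge2\big(\tfrac78\cdot36r-22r\big)=19r,\qquad s^{(y)}-s^{(c)}\ge\tfrac{19}4r.$$
Thus $\sigma\ln(N_c/N_y)$ is at least $18r$ for the Gaussian kernel and at least $15r/4$ for the Laplace kernel. The certificate requires $2\sigma z_r$, which is at most $14r$ and $2r$, respectively.

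**Small networks have a large set of errors.** Return to the distribution before conditioning and scaling. The form (3) is preserved, and radius $r/2$ becomes $\sqrt d/80$. Suppose $\ln M\le\varepsilon n$ with $\varepsilon=10^{-9}$. Put
$$t=\sqrt d/800,\qquad R=\mathbb E_{\gamma_y}\|x\|-t.$$
This radius does not depend on $y$. Since $\mathbb E_{\gamma_y}\|x\|^2\ge5n/8$ and $\|x\|$ has variance $O(1)$, we have $R\ge\sqrt n/2$.

Let $S_j$ be the cells of positive $\gamma$-measure in the affine partition at radius $R$. Write $\pi_j=\gamma(S_j)$ and $m_j=\mathbb E_\gamma[x\mid S_j]\in S_j$. Jensen's inequality gives
$$e^{\|m_j\|^2}\le\mathbb E_\gamma\big[e^{\langle m_j,x\rangle}\mid S_j\big]\le e^{\|m_j\|^2/2}/\pi_j.$$
Consequently,
$$\sum_y\sum_j\pi_j\|m_{j,y}\|^2=\sum_j\pi_j\|m_j\|^2\le2\sum_j\pi_j\ln\frac1{\pi_j}\le2\varepsilon n. \tag{8}$$

Call a class $y$ *weak* if the cells labeled $y$ have $\gamma$-measure at most $1/2$ and $\sum_j\pi_j\|m_{j,y}\|^2\le8\varepsilon d$. By (8), at least $C-1-C/4\ge C/4$ classes are weak. For a weak class, let $E_y$ be the union of the cells that have a label other than $y$ and satisfy
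$$\|m_{j,y}\|^2\le64\varepsilon d,\qquad\|m_j\|\le R/2.$$
Markov's inequality gives $\gamma(E_y)\ge\frac12-\frac18-32\varepsilon\ge\frac14$. Applying Lemma 9 to each cell, we obtain for large $d$
$$\gamma_y(E_y)\ge\tfrac14e^{-96\varepsilon d}\ge\tfrac14e^{-t^2/4}\ge3e^{-t^2/2}.$$

**Most samples of a weak class are close to an error.** Let $E'_y=E_y\cap\{R\le\|x\|\le R+2t\}$. Concentration of the norm gives $\gamma_y(E'_y)\ge e^{-t^2/2}$.

For $x\in E'_y\cap S_j$, the segment from $x$ to $m_j$ lies in $S_j$. It meets the sphere of radius $R$ at a point $x'=(1-\xi)x+\xi m_j$. The triangle inequality gives $\xi\le2t/(\|x\|-\|m_j\|)$, so
$$\|x'-x\|\le2t\,\frac{\|x\|+\|m_j\|}{\|x\|-\|m_j\|}\le6t.$$
At $x'$, the index $j$ is a winner of the original network, and its label is not $y$.

By (7), all but an $e^{-t^2/2}$ fraction of class $y$ lies within $9t<\sqrt d/80$ of such a point. The robust accuracy is therefore at most $3/4+e^{-t^2/2}\le0.76$. After conditioning, it is at most $0.76/0.99<0.8$. Hence robust accuracy $0.8$ requires $\ln M>\varepsilon n=\Omega(C\ln K)$. ∎

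### C.4 Proof of Corollary 5 and of Table 1

By the weighted AM–GM inequality, the right side of (4) is $O(\ln K+\ell/\Delta)$.

**Corollary 5.** Suppose a positive CBC with $\widetilde K$ components $r$-certifies 90% of the task. Theorem 1 with $\Delta=r/2$ and $\eta=0.1$ gives a WTA network with robust accuracy at least $0.8$ at radius $r/2$. By Theorem 4,
$$C\ln K=O\big(\ln\widetilde K+\sqrt C\ln C\big).$$
Since $\ln K\ge A\ln C$, the last term can be absorbed when $A$ is large. ∎

**Table 1.** The upper bounds are Theorems 1 and 3 with $\Delta=r/2$ and $\eta=0.1$. For the last two rows, the lower bound is Theorem 4 with $\min\{C,\lfloor(44r)^{-2}\rfloor\}$ classes.

With two classes, the network in that theorem has the same certificate as the positive network $p_1=N_2$, $p_2=N_1$. This gives $\Omega(\ln K)$ in the first two rows. It settles the first row when $r>c_0/\ln K$, because the second term is then $O(\ln K)$. For smaller $r$, the second term dominates, and Theorem 2 applies. ∎
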